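# When to Stop, Asked k Times: The Iterated Pessimistic Policy Has Worst-Case Error Θ(1/k²) for Bounded Utilities and Time-Based Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In timed decision making, an agent pays for waiting while information about several candidates arrives. The pessimistic policy of Reches, Kalech and Stern waits whenever some fixed future decision date is at least as good as the present. This is one round of policy improvement, and the round can be repeated. We determine how far repetition helps when utilities lie in $[0,1]$ and the cost is a nondecreasing function of the date. With horizon $T$, the worst-case error of the original policy is exactly $(T-1)/(2T)$. After $k$ exact rounds the error can still exceed $1/(11(k+1)^2)$, even with two candidates and a constant cost per date. We prove a matching $O(1/k^2)$ upper bound, uniform in the horizon, the number of candidates and the cost function.

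## Introduction

An agent that must pick one of several alternatives can often learn more by postponing its choice. Postponement has a price, so the agent must also decide when it has learned enough.

Consider an investor who is choosing a stock and expects a series of announcements. She can evaluate every plan of the form "buy the best stock on date $s$", and wait if one of them is as good as buying today. This is the policy of (Reches, Kalech, and Stern 2011). It runs in polynomial time, it never waits by mistake, and it was nearly optimal in their experiments. A more careful investor would evaluate the plans "wait until date $s$, then follow that policy". She obtains a better policy, which can be improved in the same way.

We ask how much $k$ rounds of this reasoning achieve. For utilities in $[0,1]$ and a nondecreasing cost that depends only on the date, we show that (1) one round can lose almost half of the utility range, and no more; (2) $k$ rounds can leave an error of order $1/k^2$; and (3) they never leave an error of larger order. Thus $\Theta(\varepsilon^{-1/2})$ rounds are necessary and sufficient to guarantee error $\varepsilon$. These results concern exactly computed rounds, and we make no claim about the running time of later rounds.

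## Related Work

The model comes from (Kalech and Pfeffer 2010). Reches, Kalech and Stern (2011) bound the error of their policy by the cost of the remaining wait, a quantity that can exceed the whole utility range. Kalech and Reches (2015) also study an optimistic policy, which never stops too early.

Up to tie-breaking, our rounds are the policy iteration of (Kolodko and Schoenmakers 2006), started from immediate stopping. They prove that it improves monotonically and is exact after as many rounds as there are dates. Bender and Schoenmakers (2006) study its stability and extend it to multiple stopping. The iteration and its monotonicity are due to these authors. Our contribution is its sharp rate in timed decision making, independent of the horizon.

The closest horizon-independent rate that we know is that of (Chen and Goldberg 2018). For arbitrary rewards in $[0,1]$, their expansion approximates the optimal value within $1/(k+1)$ using $k$ levels of nested expectations, and this order is tight for that expansion. Each of our rounds also adds one level of nesting. The faster rate uses the structure of timed decision making, and we show that it fails for arbitrary bounded rewards.

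## Model Description

Each candidate is a finite tree. Its internal nodes are random variables revealed on known dates, and its leaves are utilities in $[0,1]$. Different candidates use independent variables. Let $S_t$ be the largest conditional expected utility of a candidate on date $t$. As a maximum of martingales, $S$ is a submartingale. Our upper bounds need only this property, while our lower bounds use actual candidate trees.

**Definition 1 (instance)** *An instance consists of dates $0,\dots,T$, a finite filtered probability space with trivial initial information, a submartingale $S_t\in[0,1]$, and deterministic costs $0=c_0\le\dots\le c_T$. Stopping on date $t$ gains $Z_t=S_t-c_t$.*

We write $E_t$ for expectation given the information on date $t$. Conditioning on a history and subtracting the cost already paid gives another instance.

**Definition 2 (error)** *Let $V_T=Z_T$ and $V_t=\max(Z_t,E_tV_{t+1})$. The error of a policy is $V_0$ minus its expected gain.*

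Let $\tau$ be the first date on which $t=T$ or $Z_t>E_tV_{t+1}$. By backward induction, $V_0=EZ_\tau$ is the optimal expected gain. Since $V_0\ge S_0\ge0$,

$$Ec_\tau\le1. \tag{1}$$

## An Iterated Solution

**Definition 3 (iterated pessimistic policy)** *The policy $\pi_0$ always stops. Let $Y^j_t$ be the conditional expected gain from following $\pi_j$ from date $t$ onward, and put*

$$w^j_t=\max_{t<s\le T}E_tY^j_s,\qquad w^j_T=-\infty .$$

*The policy $\pi_{j+1}$ stops on date $t$ exactly when $Z_t>w^j_t$.*

Since $Y^0=Z$, the policy $\pi_1$ is that of (Reches, Kalech, and Stern 2011). The next proposition is the monotonicity result of Kolodko and Schoenmakers, with a proof for completeness.

**Proposition 1** *We have $Z\le Y^j\le Y^{j+1}\le V$. Wherever $\pi_{j+1}$ stops, so does $\pi_j$. Every $\pi_j$ waits only when waiting is optimal, and in particular stops at $\tau$.*

**Proof:** We show $Y^{j+1}_t\ge\max(Z_t,w^j_t)$ by backward induction. This is clear if $\pi_{j+1}$ stops. If it waits, the induction hypothesis gives $Y^{j+1}_t=E_tY^{j+1}_{t+1}\ge w^j_t\ge Z_t$.

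Now $Y^j_t$ equals either $Z_t$ or $E_tY^j_{t+1}$, so $Y^j\le Y^{j+1}$. Hence $w^j$ increases with $j$ and the stopping sets shrink. Finally, $Y^j\le V$ gives $w^j_t\le E_tV_{t+1}$. ∎

**Definition 4 (rank and drift)** *The rank $r_t\in\{0,1,\dots,\infty\}$ is the supremum of the $j$ for which $\pi_j$ stops on date $t$. The drift of round $j$ is $d^j_t=E_tY^j_{t+1}-Y^j_t$.*

Thus $\pi_j$ stops exactly when $r_t\ge j$, and $r_\tau=\infty$.

**Proposition 2** *The drift satisfies:*

*(a) $d^j_t=0$ if $r_t<j$, and $d^j_t<0$ if $r_t>j$;*

*(b) $d^j_t\ge-(c_{t+1}-c_t)$;*

*(c) $E\sum_{t<\tau}d^j_t=V_0-Y^j_0\ge0$.*

**Proof:** Where $\pi_j$ waits, the drift is zero. Where it stops, $d^j_t=E_tY^j_{t+1}-Z_t$. This is negative if $\pi_{j+1}$ also stops, and it is always at least $E_tZ_{t+1}-Z_t\ge-(c_{t+1}-c_t)$. Part (c), the usual performance-difference identity, follows by optional sampling from $Y^j_\tau=Z_\tau$. ∎

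## Analysis

### Lower Bounds

We first find the exact worst case of the original policy.

**Theorem 1** *Over instances with horizon $T\ge1$, the supremum of the error of $\pi_1$ is $(T-1)/(2T)$. It is approached with a constant cost per date and at most one variable per candidate.*

**Proof:** Fix a small $\epsilon>0$. One candidate has the sure utility $\epsilon$. On each date $1,\dots,T$, a separate batch of candidates is revealed. Each has utility 1 (a success) with probability at most $\epsilon$, and utility 0 otherwise. With large enough batches, we can arrange that the first success falls on each date with probability $(1-\epsilon)/T$. Let $c_t=t/T$. For $t\ge1$,

$$EZ_t=\epsilon+(1-\epsilon)^2t/T-t/T<Z_0,$$

so $\pi_1$ stops at once and gains $\epsilon$. As $\epsilon\to0$, the gain from waiting for the first success tends to $1-(T+1)/(2T)=(T-1)/(2T)$.

For the upper bound, $\pi_1$ waits only when this is optimal, so its error is the expectation of $V-Z$ on its stopping date. By conditioning, it suffices to treat an instance where $\pi_1$ stops on date 0 and $\tau\ge1$. Put $p_s=P(\tau=s)$ and $g_s=E[S_\tau 1_{\tau=s}]\le p_s$. The decision to stop and the submartingale property give

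$$S_0+c_s\ge ES_s\ge\sum_{v\le s}g_v .$$

Therefore

$$V_0-Z_0=\sum_v g_v-\sum_s p_s(S_0+c_s)\le\sum_v g_vP(\tau<v)\le\frac{1-\sum_v p_v^2}{2}\le\frac{T-1}{2T}.\qquad∎$$

In the next example the investor awaits one announcement, which is slightly more likely on the last date. Each round carries this advantage back by only one date.

**Theorem 2** *For every $k\ge1$ there is an instance with two candidates, horizon $k+1$ and a constant cost per date on which the error of $\pi_k$ exceeds $1/(11(k+1)^2)$.*

**Proof:** Let $\delta=1/(k+1)$ and $0<\epsilon<\delta^2$. The first candidate has the sure utility $1/2$. An announcement sets the utility of the second to 0 or 1 with equal probability. If it has not yet come, it comes with probability $\delta$ on each of the dates $1,\dots,k$, and with probability $\delta+\delta^2$ on date $k+1$. If it never comes, the utility is $1/2$. Each date costs $c=(\delta+\epsilon)/4$.

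The announcement raises $S$ by $1/4$ in expectation. Before it comes, the drift of $Z$ is therefore $-\epsilon/4$ on dates $t<k$, and $g=(\delta^2-\epsilon)/4$ on date $k$. Afterwards the drift is $-c$ and every $\pi_j$ stops.

We claim that $\pi_j$ stops on all dates $t\le k-j$. This holds for $j=0$. Assume it for $j$, and consider a date $t\le k-j-1$ with no announcement so far. Since $\pi_j$ stops on date $t+1$,

$$E_tY^j_{t+1}=Z_t-\epsilon/4<Z_t.$$

A plan that waits until $s\ge t+2$ collects the positive drift $g$ at most once. With probability $\delta$, the announcement comes on date $t+1$ and the plan pays for a further date. Hence

$$E_tY^j_s\le Z_t+g-\delta c<Z_t .$$

So $\pi_{j+1}$ stops, which proves the claim.

In particular $\pi_k$ stops on date 0. Waiting for the announcement gains at least $(1-\delta)^kg-k\epsilon/4$ more. As $\epsilon\to0$ this tends to $(1-\delta)^k\delta^2/4>\delta^2/(4e)>\delta^2/11$. ∎

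**Remark.** For arbitrary rewards in $[0,1]$ the error can have order $1/k$. Let an offer pay $1/2$ on dates $0,\dots,k$ and $1/2+\delta/4$ on date $k+1$. On each date $1,\dots,k$ it expires with probability $\delta$, paying $1/2-\epsilon$ on that date and 0 afterwards. Committing to wait two or more dates yields at most $(1-\delta)(1/2+\delta/4)<1/2$. The same induction shows that $\pi_k$ stops at once, and its error tends to $(1-\delta)^k\delta/4$ as $\epsilon\to0$.

### A Matching Upper Bound

**Theorem 3** *There is an absolute constant $C$ such that, for every instance and every $k\ge1$, the error of $\pi_k$ is at most $C/k^2$.*

The idea is as follows. Positive drift of $Y^j$ occurs only at rank $j$. To get there from rank $j+K$, a path must descend through $K$ ranks, and by (1) a typical step of this descent costs $O(1/K)$. Each step yields an inequality, because some policy declined to wait there. We add about $K$ such inequalities, with total penalty $O(1/K)$, and divide by $K$. The difficulty is to choose them without seeing the future.

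The induction needs a stronger quantity than the error.

**Definition 5 (selected drift)** *An $N$-selection is an adapted $\{0,1\}$-valued process $A$ whose support, on every path, is a union of at most $N$ intervals of dates. Let*

$$\Gamma_j(N)=\sup E\sum_{t<\tau}A_td^j_t,$$

*where the supremum is over all instances and all $N$-selections.*

The error of $\pi_j$ is at most $\Gamma_j(1)$. Also $0\le\Gamma_0(N)\le1$, since $d^0$ is at most the nonnegative drift of $S$. Applying Proposition 2(c) and Definition 5 to the complement of an $N$-selection $A$ gives

$$-E\sum_{t<\tau}A_td^j_t\le\Gamma_j(N+1). \tag{2}$$

**Lemma 1** *Let $m>j$ and let $A'$ be an $N$-selection. Put $A_u=A'_t$, where $t\le u$ is the last date of rank at least $m$, and put $A_u=0$ if there is none. Then $A$ is an $N$-selection, and*

$$E\sum_{t<\tau}A'_td^m_t=E\sum_{u<\tau}A_ud^j_u.$$

*In particular, $\Gamma_m(N)\le\Gamma_0(N)\le1$.*

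**Proof:** Holding the values of $A'$ constant between these dates creates no new intervals. Only dates with $r_t\ge m$ contribute to the left side. For such a date, let $t'\le\tau$ be the next date of rank at least $m$. Both $Y^j$ and $Y^m$ equal $Z$ at $t$ and $t'$, so

$$d^m_t=E_tZ_{t'}-Z_t=E_t\sum_{t\le u<t'}d^j_u .$$

Multiply by $A'_t$ and sum. ∎

The inequalities that we add have the following form.

**Definition 6 (probe)** *A probe of level $\ell$ is launched on a date $t<T$ with $r_t\ge\ell$. It has a landing date $s\in\{t+1,\dots,T\}$, known at launch. It ends at a stopping time $e>t$, no later than the first date $u\ge s$ with $r_u\ge\ell-1$. It is alive on the dates $t\le u<e$. A live probe is in flight before $s$ and landed from $s$ onward. Its penalty is $(c_s-c_e)^+$.*

**Lemma 2** *A probe of level $\ell>j$ satisfies $E_t\sum_{t\le u<e}d^j_u\le E_t(c_s-c_e)^+$.*

**Proof:** The left side is $E_tY^j_e-Z_t\le E_tY^{\ell-1}_e-Z_t$. If $e>s$, the drift of $Y^{\ell-1}$ vanishes on $[s,e)$. If $e<s$, Proposition 2(b) bounds it below on $[e,s)$. Hence

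$$E_tY^{\ell-1}_e\le E_tY^{\ell-1}_s+E_t(c_s-c_e)^+.$$

Since $\pi_\ell$ stops at $t$, we have $E_tY^{\ell-1}_s<Z_t$. ∎

The next lemma will let us predict most of a descent from its past, using few guesses at each time scale. Fix

$$\eta=2^{-7},\qquad P_i=7(i+1)^3/\eta,\qquad W_i=(i+1)/\eta .$$

**Definition 7 (anchor)** *Let $L\ge0$ be an integer, and let $y_0\le\dots\le y_{K-1}$ be multiples of $2^{-L}$ in $[0,\eta K]$. For $1\le a\le K-2$ and $0\le i\le L+1$, let $z$ be $y_a$ rounded down to a multiple of $2^{-i-1}$. The index $a$ is an anchor of depth $i$ if:*

- *$y_{a-1}<z$ and $y_{a+1}-y_a\le2^{-i}$;*
- *for some integer $h$ with $|h|\le i$, the window $[z-2^{-h},z)$ contains between 1 and $P_i$ of the points, counted with multiplicity.*

*An index $b$ is served if $y_{b+1}=y_b$, or if $a\le b<a+W_i$ for some anchor $a$ of depth $i$.*

**Lemma 3** *At most $4\eta K+L+3$ indices are unserved.*

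**Proof:** For $a\le K-2$ let $\gamma_a=y_{a+1}-y_a$. If $\gamma_a>0$, define the integer $i_a\le L$ by $2^{-i_a-1}<\gamma_a\le2^{-i_a}$. If $\gamma_a=0$, put $i_a=L+1$. At most $\eta K$ indices have $i_a<0$, since their gaps exceed 1.

Call $a\ge1$ a *turn* if $\gamma_{a-1}>0$ and $i_a\ge\max(i_{a-1},0)$. Split the indices with $i_a\ge0$ into runs of consecutive indices, starting a new run at each turn. Every run starts at a turn or at 0. Within a run the zero gaps come first, and the values $i_a$ of the nonzero gaps strictly decrease. So a run starting at $a$ has at most $i_a+1$ nonzero gaps, and hence at most $i_a+1$ unserved indices. The run starting at 0, together with the index $K-1$, contributes at most $L+3$.

Consider a run starting at a turn $a$. Put $i=i_a$ and $h=i_{a-1}\le i$, and define $z$ as above. The inequalities $2^{-i-1}<\gamma_{a-1}\le2^{-h}$ put $y_{a-1}$ in $[z-2^{-h},z)$. Let $\nu_a\ge1$ count the points in this window. The whole run is served unless one of the following occurs.

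1. *The run is longer than $W_i$.* Then at most an $\eta$ fraction of it is unserved. These runs contribute at most $\eta K$.

2. *$h<-i$.* Then $i+1\le2^i<\gamma_{a-1}$. The gaps sum to at most $\eta K$, so these runs contribute at most $\eta K$.

3. *$|h|\le i$ and $\nu_a>P_i$.* Then $i+1\le\eta\nu_a/(7(|h|+1)^2)$. For a fixed $h$, the points $y_a$ of different turns are more than $2^{-h-1}$ apart. Each window lies in $(y_a-3\cdot2^{-h-1},y_a)$, so a point belongs to at most three of them. Thus $\sum\nu_a\le3K$ for each $h$. Since $\sum_{h\in\mathbb Z}(|h|+1)^{-2}<7/3$, these runs contribute at most $\eta K$.

Adding the contributions proves the lemma. ∎

**Lemma 4** *There is an absolute constant $C_0$ with the following property. Let $N,K$ be positive integers and $L=\lceil\log_2(NK)\rceil$. If $K\ge56\eta^{-3}(L+2)^6$, then for every $j\ge0$,*

$$\Gamma_{j+K}(N)\le \frac{C_0}{K^2}+\frac1{16}\,\Gamma_j(NK^3).$$

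**Proof:** Put $m=j+K$ and $d=d^j$. By Lemma 1, it suffices to bound $E\sum_{u<\tau}A_ud_u$ for an $N$-selection $A$ that is zero before the first date of rank at least $m$ and changes only on such dates.

*Step 1: truncation.* Let $t^*$ be the first date with $c_{t^*}>1/\eta$, or $T$ if there is none, and let $\rho=\min(\tau,t^*)$. By (1), $P(\tau>t^*)\le\eta$. Conditioning on the history at $t^*$ gives

$$E\sum_{\rho\le u<\tau}A_ud_u\le\eta\,\Gamma_j(N). \tag{3}$$

From now on set $A_u=0$ for $u\ge\rho$. For $t<T$, define the *clock* $x_t$ to be $\eta^2Kc_{t+1}$ rounded down to a multiple of $2^{-L}$. It is deterministic and nondecreasing.

*Step 2: the probes.* Each probe carries a label in $\{0,\dots,K-1\}$ and is either *long* or *short*.

Long probes are indexed by tuples $(i,h,v,z)$. Here $0\le i\le L+1$, $|h|\le i$ and $1\le v\le P_i$ are integers, and $z$ is a multiple of $2^{-i-1}$. Let $R$ be the maximum of $\min(r_t,m)$ over dates with clock in $[z-2^{-h},z)$, and put $\ell=R-v$. Ignore the tuple if there are no such dates or if $\ell\le j$.

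Otherwise, take the first date before $\rho$, if any, with clock in $[z,z+2^{-i-1})$ and rank at least $\ell$. On that date, launch a probe of level $\ell$ for each label $b$ with $m-\ell\le b<m-\ell+W_i$. These probes land on the date following the last date with clock below $z+2^{1-i}$.

On each date $t<\rho$, apply these rules in order.

1. End each landed probe whose level $\ell$ satisfies $r_t\ge\ell-1$.
2. If $A_t=0$, end all landed probes and all short probes. Otherwise, among the landed probes of each label, keep one of highest level and end the others.
3. Launch the long probes due on this date. In addition, for each label $a$ with no live landed or short probe, launch a short probe of level $m-a$ if $A_t=1$ and $r_t\ge m-a$. It lands on the date following the last date with clock $x_t$.

All remaining probes end at $\rho$. The construction uses only past and present information, and every probe satisfies Definition 6. Let $\mu_u$ be the number of probes alive on date $u$.

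*Step 3: few probes are alive.* A long probe in flight on date $u$ has $x_u\in[z,z+2^{1-i})$, which allows four values of $z$ for each $i$. The number of such probes with parameter $i$ is therefore at most

$$4(2i+1)P_iW_i\le56\eta^{-2}(i+1)^5. \tag{4}$$

By the hypothesis on $K$, these bounds sum to at most $\eta K$.

Landings occur only when the clock changes or at $T$, so no probe lands strictly inside a short flight. Each label consequently has at most one live probe that is landed or short, and it has none when $A_u=0$. Hence

$$\mu_u\le KA_u+\eta K. \tag{5}$$

*Step 4: the penalties are small.* A long probe can end before landing only at $\rho$. If it was launched at $t$, its penalty is then at most

$$c_s-c_{t+1}\le\frac{2^{1-i}+2^{-L}}{\eta^2K}\le\frac{2^{2-i}}{\eta^2K}.$$

The count (4) applies to the flights interrupted at $\rho$. Since $\sum_i(i+1)^52^{-i}$ converges, their penalties total $O(1/K)$.

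A short probe can end before landing only on a date immediately following an interval of $A$. This affects at most $NK$ probes, each with penalty at most $2^{-L}/(\eta^2K)$. By the choice of $L$, these penalties also total $O(1/K)$. Summing Lemma 2 over all probes gives an absolute constant $C_1$ with

$$E\sum_{u<\rho}\mu_ud_u\le C_1/K. \tag{6}$$

*Step 5: many probes are alive when the drift is positive.* Let $M=\lceil(1-5\eta)K\rceil$. We show that

$$A_u=1\ \text{ and }\ d_u>0\quad\Longrightarrow\quad\mu_u\ge M. \tag{7}$$

Fix a path and such a date $u$. Proposition 2(a) gives $r_u=j$. For $0\le a<K$, let $\lambda_a$ be the last date before $u$ of rank at least $m-a$. These dates exist, they are nondecreasing in $a$, and $A=1$ throughout $[\lambda_0,u]$. The points $y_a=x_{\lambda_a}$ lie in $[0,\eta K]$, because $c_{\lambda_a+1}\le c_u\le1/\eta$. Since $L+3\le\eta K$, Lemma 3 shows that at least $M$ indices are served. It remains to see that every served label has a probe alive at $u$.

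On $(\lambda_{a+1},u]$ all ranks are below $m-a-1$. On these dates, rule 1 ends no probe of level at least $m-a$. Rule 2 ends one only in favor of a probe with the same label and at least the same level. Since also $A=1$ on $[\lambda_a,u]$, we obtain:

> (∗) If on date $\lambda_a$ a label has a probe of level $m-a$ in flight that lands after $\lambda_{a+1}$, then this label has a probe alive at $u$.

Suppose first that $y_{a+1}=y_a$. After rule 3 on date $\lambda_a$, label $a$ has either a short probe in flight or a landed probe. In the first case (∗) applies. In the second, the probe survived rule 1, so its level exceeds $r_{\lambda_a}+1$. All later ranks up to $u$ are below $r_{\lambda_a}$, so this probe, or a replacement under rule 2, is alive at $u$.

Now let $a$ be an anchor of depth $i$, with its $z$ and $h$. Its window contains exactly the points $y_{a-v},\dots,y_{a-1}$, for some $1\le v\le P_i$. We claim that $R=m-a+v$ for this window. The date $\lambda_{a-v}$ shows that $R$ is at least this large. If $v=a$, equality holds because $R\le m$. If $v<a$, every date in the window lies strictly between $\lambda_{a-v-1}$ and $u$, so its rank is at most $m-a+v$.

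The tuple $(i,h,v,z)$ therefore launches probes of level $m-a$, no later than $\lambda_a$, for all labels $b$ with $a\le b<a+W_i$. They land after $\lambda_{a+1}$, because $y_{a+1}\le y_a+2^{-i}<z+2^{1-i}$. So (∗) applies to each of these labels, and (7) follows.

*Step 6: the surplus.* Put $B_u=(\mu_u-MA_u)^+$. By (5), $B_u$ is an integer between 0 and $6\eta K$. On every date,

$$MA_ud_u\le\min(\mu_u,MA_u)\,d_u=\mu_ud_u-B_ud_u. \tag{8}$$

This is immediate when $d_u\le0$, and it follows from (7) when $d_u>0$.

Before $\rho$, the clock takes at most $2^L\eta K+2\le NK^2/4$ values. At each value, at most $\eta K$ long probes and $K$ short probes are launched, apart from at most $NK$ relaunches in total of short probes that ended early. So there are at most $NK^3/2+NK$ launches.

The process $B$ increases only at a launch or when $A$ drops to zero. For each integer $l\ge1$, the set $\{u:B_u\ge l\}$ therefore consists of at most $NK^3/2+NK+N\le NK^3-1$ intervals. Applying (2) to these sets and summing over $l$ gives

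$$-E\sum_{u<\rho}B_ud_u\le6\eta K\,\Gamma_j(NK^3). \tag{9}$$

By (3), (6), (8) and (9),

$$\Gamma_m(N)\le\frac{C_1}{KM}+\Big(\frac{6\eta}{1-5\eta}+\eta\Big)\Gamma_j(NK^3).$$

The coefficient in parentheses is $6/123+1/128<1/16$, and $M\ge K/2$. ∎

**Proof of Theorem 3:** The error is at most 1, so we may assume that $k$ exceeds any fixed constant. Let $p=\lceil\frac12\log_2k\rceil$. For $1\le n\le p$, put $K_n=\lfloor k/2^n\rfloor$, and define $N_1=1$ and $N_{n+1}=N_nK_n^3$.

Then $\sum_nK_n\le k$ and $K_n\ge k/2^{n+1}\ge\sqrt k/4$, whereas $\log_2(N_nK_n)=O(\log^2k)$. For large $k$, every pair $(N_n,K_n)$ thus satisfies the hypothesis of Lemma 4. Apply that lemma $p$ times, starting from $\Gamma_k(1)$, and bound the last $\Gamma$ by 1 using Lemma 1:

$$\Gamma_k(1)\le\sum_{n=1}^p16^{1-n}\frac{C_0}{K_n^2}+16^{-p}\le\frac{64C_0}{k^2}\sum_{n\ge1}4^{-n}+\frac1{k^2}.\qquad∎$$

## Summary and Future Work

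We determined how far the pessimistic policy can be improved by repeating its own test, for utilities in $[0,1]$ and nondecreasing costs that depend only on the date. The worst-case error is $(T-1)/(2T)$ after one round. Over all horizons it is $\Theta(1/k^2)$ after $k$ rounds, and two candidates suffice to attain this order.

The constant in Theorem 3 is very large, and finding the sharp constant remains open. It would also be useful to know whether the rate survives when the rounds are estimated by sampling, or when the waiting cost depends on the observed outcomes.
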